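\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\hat\theta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\sign}{\operatorname{sign}}

\title{\textbf{What Adaptive Subsampling Gains under Contamination:\\
Minimax Rates for Sparse Regression with Unknown Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

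\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax error of $s$-sparse regression with Gaussian design and $\varepsilon$-contamination when $m$ of $n$ rows are chosen adaptively from their residuals. One formula in the quantiles of the noise covers every log-concave law, as well as Student, Cauchy, gamma and beta noise (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound allows any number of rounds, any sampling rule and any estimator. A single algorithm attains it without knowing the noise law. Setting $n=m$ in the formula gives the minimax error of uniform and of design-based subsampling (Theorem~\ref{thm:blind}). This answers the question of Mittal and Chauhan on separating adaptive from uniform subsampling under contamination: an unbounded separation exists exactly when the noise has unbounded hazard rate. Student noise admits only a constant gain. For uniform or exponential noise the gain is exponential: error $O(\varepsilon)$ takes $O(s\log(p/s)\log(1/\varepsilon))$ adaptive rows, against $\Omega(s\log(p/s)/\varepsilon)$ uniform ones. When only responses are corrupted, a variant attains the rate up to logarithmic factors in time $O(mp+ns+n\log n)$.
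\end{abstract}

\section{Introduction}

In high-dimensional regression, reading a row of the design costs $p$ operations, while its residual under an $s$-sparse fit costs only $s$. It is therefore natural to compute residuals for all $n$ observations and use them to decide which $m\ll n$ rows to read. Contamination makes this delicate. The most informative rows may lie far in the tails, where outliers can most easily outnumber them.

Mittal \& Chauhan~\cite{mittal} study a procedure of this kind, Adaptive Importance Sampling (AIS), together with a covariate-based Stratified Subsampling (SS). The bound they state, $\sqrt{s\log p/m}+\varepsilon$, is the same as for a uniform subsample. They ask for an information-theoretic separation from uniform subsampling, in order to understand the limits of adaptive sampling under contamination. We find those limits. For each noise law in a broad class, we compute the best error of adaptive schemes and the best error of non-adaptive ones.

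\paragraph{Related work.}
\emph{Subsampling.}
Leverage sampling~\cite{ma} and optimal-design selection~\cite{iboss} choose rows from the covariates alone. Response-dependent probabilities that minimize an asymptotic variance were derived in~\cite{osmac,ting}. We borrow from these works the rule of sampling in proportion to the size of the influence function. The closest optimality theory is that of Tao, Zeng \& Lin~\cite{tao}, who derive efficient two-phase designs, including sampling on extreme residuals, for regular models of fixed dimension without contamination. Kolossov, Montanari \& Tandon~\cite{kolossov} analyze data selection with a surrogate model. Murata \& Suzuki~\cite{murata} exploit the low cost of sparse residuals when few attributes can be observed. We know of no earlier minimax rate over all multi-round schemes under contamination.

\emph{Robust full-sample methods.}
Gao~\cite{gao} obtains the rate $\sqrt{s\log(ep/s)/n}+\varepsilon$ for Gaussian noise by regression depth, and our sign-based update is of the same type. Diakonikolas et al.~\cite{dgkpx} study the case where only responses are contaminated.

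\emph{Irregular and unknown noise.}
Rates faster than $n^{-1/2}$ are known for extremal quantile regression~\cite{chern} and for the Chebyshev estimator and its Lasso version~\cite{yi}. Compton \& Schramm~\cite{compton} study finite-sample adaptation to an unknown noise law. These methods read all the data. Smoothing an unknown law by added noise is taken from~\cite{gupta}.

\emph{Localization and information bounds.}
Exponential savings from repeated resampling appear in Clarkson's linear programming algorithm~\cite{clarkson} and in active learning of halfspaces~\cite{abl}. Our halving schedule follows the latter. Bounding mutual information by Fisher information through a log-Sobolev inequality appears in~\cite{aras}. There it is applied to the prior, and here to the unread covariates.

\paragraph{Contributions.}
\begin{enumerate}\setlength\itemsep{1pt}
\item The minimax rate of adaptive subsampling as an explicit function of $m$, $n$, $\varepsilon$ and the noise law, attained without knowledge of that law (Theorems~\ref{thm:upper}--\ref{thm:lower}).
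\item The minimax rate of uniform and design-based subsampling, a necessary and sufficient condition for a separation, and an exponential separation (Theorem~\ref{thm:blind}, Corollary~\ref{cor:sep}).
\item A sublinear-time version for corrupted responses (Theorem~\ref{thm:fast}).
\end{enumerate}

\section{Problem Statement}

Let $P_\theta$ be the law of $(x,y)$ under
\begin{equation}\label{eq:model}
y=x^\top\theta+\xi,\qquad x\sim N(0,I_p),\qquad \xi\sim F\ \text{independent of }x .
\end{equation}
The target satisfies $\|\ts\|_0\le s$ and $\|\ts\|_2\le R$. The data are $n$ independent draws from an arbitrary law $P$ with $\TV(P,P_{\ts})\le\varepsilon$. This includes every Huber mixture $(1-\varepsilon)P_{\ts}+\varepsilon Q$. Write $X$ for the design matrix and put
\[
d=\lceil s\log(ep/s)\rceil .
\]

An \emph{$(m,L)$-scheme} sees all responses. It may \emph{read} at most $L$ columns of $X$ and \emph{open} at most $m$ rows. It may do so in any order, with each choice depending on everything seen so far. For example, AIS opens its subsamples and reads the columns in the supports of its iterates. We compare with two non-adaptive classes.
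\begin{itemize}\setlength\itemsep{1pt}
\item A \emph{uniform} scheme is an $(m,L)$-scheme whose rows are drawn uniformly in advance. It still sees all responses and chooses its columns adaptively.
\item A \emph{design-based} scheme sees all of $X$, selects $m$ rows on that basis, and then sees their responses only. SS, leverage sampling and optimal-design selection are examples.
\end{itemize}
The minimax error of a class is the infimum of those $\delta$ for which some scheme in the class achieves $\|\hth-\ts\|_2\le\delta$ with probability at least $3/4$, for all $\ts$ and $P$. The scheme may depend on $F$. We denote the three minimax errors by $\M_{\rm ad}$, $\M_{\rm unif}$ and $\M_{\rm des}$.

\section{Proposed Algorithm}

\subsection{Strata and Allocations}

For $k\in\mathbb Z$ let
\[
\nu_k=\frac{2^k}{1+2^k},\qquad \mu_k=\nu_{k+1}-\nu_k,\qquad u_k=2^{-|k|},
\]
so that $u_k/6\le\mu_k\le u_k$ and $\sum_ku_k=3$. The quantiles $a_k=F^{-1}(\nu_k)$ cut the support of the noise into \emph{strata} $B_k=(a_k,a_{k+1}]$. Stratum $k$ has mass $\mu_k$ and width $w_k=a_{k+1}-a_k$.

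An \emph{allocation} for $(m,n,\eta)$ is a nonzero real sequence $(m_k)$ such that
\[
0\le m_k\le nu_k,\qquad \textstyle\sum_km_k\le m,\qquad m_k=0\ \text{ if }u_k<\eta .
\]
All our rates are values of
\begin{equation}\label{eq:phi}
\Phi(m,n,\eta)=\min_{(m_k)}\Biggl\{\sqrt{\frac{d}{\sum_km_k/w_k^2}}\;+\;\eta\max_{k:\,m_k>0}\frac{w_k}{u_k}\Biggr\},
\end{equation}
with $\Phi=\infty$ for $\eta>1$. The first term is the sampling error when $m_k$ rows come from stratum $k$. The second is the contamination bias, which is governed by the lowest noise density among the strata used. For a given bound on the second term, the optimum fills the permitted strata in order of increasing width.

\subsection{Residual-Stratified Subsampling (RSS)}

RSS keeps an $s$-sparse iterate $\theta$ and a bound $r$ on its error. It works with the jittered residuals
\[
z_i=y_i-x_i^\top\theta+Ar\zeta_i,
\]
where the $\zeta_i$ are independent with density $e^{-|z|}/2$ and $A$ is a large absolute constant. Each pass through the loop is a \emph{trial}, and it uses rows that no earlier trial has used.

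\begin{algorithm}[H]
\small
\caption{Residual-Stratified Subsampling (RSS)}
\KwIn{Data, $s$, $R$, $\varepsilon$, $m$, $L$}
\KwOut{Estimate $\hth$ and radius $\hat r$}
$\theta\leftarrow0$, $r\leftarrow R$, $m'\leftarrow d$\;
\While{the values of $m'$ in all trials, this one included, sum to at most $m/2$, and fewer than $\lfloor L/s\rfloor$ trials have been accepted}{
 $n'\leftarrow m'\lfloor n/m\rfloor$, $\eta'\leftarrow A(\varepsilon+d/n')$\;
 Compute $z_i$ on $n'$ new rows, their empirical $\nu_k$-quantiles $\hat a_k$, and $\hat w_k=\hat a_{k+1}-\hat a_k$\;
 Let $\hat\Phi$ and $(m_k)$ be the value and a minimizer of \eqref{eq:phi} for $(m',n',\eta')$ with widths $\hat w_k$\;
 \eIf{$\hat\Phi>r/A^2$}{Reject: $m'\leftarrow2m'$\;}{
 Accept: compute $z_i$ on $n'$ further rows, and open each independently with probability $q(z_i)$\;
 Update $\theta$ by \eqref{eq:update}; $r\leftarrow r/2$; $m'\leftarrow d$\;}
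}
\Return $\hth=\theta$, $\hat r=r$
\end{algorithm}

In an accepted trial, put $J=\sum_km_k/\hat w_k^2$ and $b=\max_{m_k>0}\hat w_k/u_k$, so that $\hat\Phi=\sqrt{d/J}+\eta'b$. Let $\varphi_k$ be the continuous function that is linear on $[\hat a_k,\hat a_{k+1}]$ and constant on either side. It rises from $0$ to $1$ if $k\ge0$, and from $-1$ to $0$ if $k<0$. Define
\[
\psi=\sum_k\frac{m_k}{J\mu_k\hat w_k}\,\varphi_k,\qquad
\lambda=\frac{An'}{m'}\Bigl(\sqrt{m'/J}+\varepsilon b\Bigr),\qquad
q(z)=\min\Bigl\{1,\frac{|\psi(z)|}{\lambda}\Bigr\}.
\]
Set $W_i=\psi(z_i)/q(z_i)$ if row $i$ is opened, and $W_i=0$ otherwise. Let $\mathcal V$ be the set of $2s$-sparse unit vectors, and let $\sign(0)=1$. The new iterate is any $s$-sparse $\theta'$ with
\begin{equation}\label{eq:update}
\sup_{v\in\mathcal V}\bigl|S(v)-v^\top(\theta'-\theta)\bigr|\le\frac r4,
\qquad S(v)=\sqrt{\frac\pi2}\;\frac1{n'}\sum_iW_i\sign(v^\top x_i).
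\end{equation}
The algorithm stops at once if a trial would open more than $2m'$ rows, or if \eqref{eq:update} has no solution. It therefore uses at most $n$ observations and is an $(m,L)$-scheme. We do not claim that \eqref{eq:update} can be solved efficiently. Section~\ref{sec:fast} gives a fast replacement.

\section{Theoretical Analysis}

\subsection{Assumptions and Preliminaries}

\begin{assumption}[Noise]\label{ass:noise}
$F$ has a density $f$ that is positive and locally Lipschitz on an open interval and vanishes elsewhere. The interval splits into at most $\kappa$ subintervals on each of which $f$ is monotone, and $F(1-F)|f'|\le\kappa f^2$ almost everywhere on it.
\end{assumption}

The inequality is the condition of Cs\"org\H{o} \& R\'ev\'esz~\cite{csorgo}. Every log-concave density satisfies Assumption~\ref{ass:noise} with $\kappa=2$, because $F$ and $1-F$ are then log-concave. Student, Cauchy, Pareto, gamma and beta laws satisfy it with $\kappa$ depending on their shape parameters. No moment or symmetry is needed, and $f$ may jump or diverge at an endpoint. We choose units so that $w_0=1$. The algorithm does not use this normalization.

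\begin{assumption}[Budgets]\label{ass:budget}
$R\ge1$. With $\eta=\varepsilon\vee(d/n)$, $\Lambda=\log(eR/\eta)$ and a sufficiently large $C_0=C_0(\kappa)$,
\[
\varepsilon\le1/C_0,\qquad C_0d\Lambda\le m\le n\le e^d,\qquad C_0s\Lambda\le L\le\sqrt{sp}.
\]
\end{assumption}

The condition $n\le e^d$ holds whenever $n\le p$. The last condition makes $p/s$, and hence $d$, large. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ and $\asymp$ depend only on $\kappa$. We put $K=2^{1+\kappa}$.

We use three known inequalities.
\begin{enumerate}\setlength\itemsep{1pt}
\item[(F1)] If a law $\Pi$ has density $h$ with respect to $N(0,I)$ and $\sqrt h$ is locally Lipschitz, then $\KL(\Pi\|N(0,I))\le\frac12\E_\Pi\|\nabla\log h\|_2^2$ \cite{gross}.
\item[(F2)] For probability densities, $\KL(g_1\|g_2)\le(2+\log\|g_1/g_2\|_\infty)\int(\sqrt{g_1}-\sqrt{g_2})^2$ \cite{birge}.
\item[(F3)] Let $(W_i,x_i)_{i\le N}$ be i.i.d.\ with $|W_i|\le\omega$, and let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension $O(d)$. With probability at least $1-e^{-3d}$, every average $N^{-1}\sum_iW_ih(x_i)$, $h\in\mathcal H$, is within $O(\sqrt{d\,\E W^2/N}+d\omega/N)$ of its mean. This combines \cite[Theorems 2.6.4 and 2.14.1]{vdvw} with Bousquet's inequality~\cite{bousquet}.
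\end{enumerate}

\begin{lemma}[Regularity]\label{lem:reg}
Under Assumption~\ref{ass:noise}:
\begin{enumerate}\setlength\itemsep{1pt}
\item[(i)] $K^{-1}\le w_{k+1}/w_k\le K$. On $B_k$ we have $F(1-F)/f\asymp w_k$, $f\asymp u_k/w_k$ and $|f'|/f\lesssim1/w_k$.
\item[(ii)] For $m\le n$, $0<\eta\le\eta'\le1$ and $0<\beta\le1$,
\[
\eta^{2+\kappa}\le\Phi(m,n,\eta)\le\sqrt{d/m}+\eta,\qquad
\Phi(\beta m,\beta n,\eta')\le C\beta^{-1/2}(\eta'/\eta)^C\,\Phi(m,n,\eta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=F(1-F)/f$ and $V=\log_2(F/(1-F))$. Then $|w'|\le1+\kappa$ and $V'=1/(w\log2)$. So $w$ changes by a factor of at most $K$ when $V$ changes by one. Since $w_k=\log2\int_k^{k+1}w\,dV$, part (i) follows.

The lower bound in (ii) follows from $w_k\ge u_k^{1+\kappa}$. The upper bound comes from the allocation $m_0=m$. Multiplying an allocation by $\beta$ multiplies its first term by $\beta^{-1/2}$. To double $\eta$, move each $m_k$ with $k\ne0$ one step towards $0$, and divide the result by $3$. This is an allocation for the doubled level, and by (i) the objective grows by a constant factor. Iterate, and use that $\Phi$ is nondecreasing in $\eta$.
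\end{proof}

\subsection{Theory-Algorithm Bridge}

Consider a trial that starts with $\Delta=\ts-\theta$ satisfying $\|\Delta\|_2\le r$, and condition on the earlier trials. Let $G$ be the distribution function of the clean residual $Z=\xi+x^\top\Delta+Ar\zeta$.

\begin{proposition}[An accepted trial halves the error]\label{prop:halve}
Let $F$ be arbitrary and $n\le e^d$. The following holds with probability at least $1-Cde^{-3d}$. First,
\begin{equation}\label{eq:quant}
|G(\hat a_k)-\nu_k|\le10^{-4}u_k\qquad\text{whenever }u_k\ge\eta'/2 .
\end{equation}
Second, if the trial is accepted, it opens at most $2m'$ rows and returns $\theta'$ with $\|\theta'-\ts\|_2\le r/2$.
\end{proposition}

\begin{proof}
In this proof the constants are absolute and do not depend on $A$.

\textit{Step 1 (Quantiles).}
Under $P$, the residual has a continuous distribution function within $\varepsilon$ of $G$. Bernstein's inequality gives $|G(\hat a_k)-\nu_k|\lesssim\varepsilon+\sqrt{u_kd/n'}+d/n'$ with probability $1-2e^{-3d}$. There are $O(d)$ relevant indices, so \eqref{eq:quant} follows for large $A$. Now condition on a first batch for which \eqref{eq:quant} holds and the trial is accepted.

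\textit{Step 2 (Size of the weights).}
Write $\psi=\sum_k\gamma_k\varphi_k$. By \eqref{eq:quant}, each interval $(\hat a_k,\hat a_{k+1}]$ in use has $G$-mass within $1\%$ of $\mu_k$, and $\Prob(\varphi_k(Z)\ne0)\lesssim u_k$. Hence $\E\psi'(Z)\in[0.99,1.01]$ and $\|\psi\|_\infty\le\sum_k\gamma_k\lesssim b$. By Cauchy--Schwarz,
\[
\E|\psi(Z)|\lesssim\sum_k\frac{m_k}{J\hat w_k}\le\sqrt{m'/J}.
\]
Since $u_j\wedge u_k=\sqrt{u_ju_k}\,2^{-||j|-|k||/2}$ and $m_k\le n'u_k$,
\[
\E\psi(Z)^2\lesssim\sum_{j,k}\gamma_j\gamma_k(u_j\wedge u_k)\lesssim\sum_k\gamma_k^2u_k\lesssim n'/J .
\]
Passing to $P$ adds $O(\varepsilon b)$ and $O(\varepsilon b^2)$ to these two moments. The number of opened rows is binomial with mean at most $n'\E_P|\psi|/\lambda\lesssim m'/A$. So it exceeds $2m'$ with probability at most $e^{-3d}$.

We have $|W|\le\omega:=\lambda+\|\psi\|_\infty$ and $\E_PW^2\le\E_P\psi^2+\lambda\E_P|\psi|$. Using $d\le m'$, we obtain
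\begin{equation}\label{eq:dev}
\sqrt{\frac{d\,\E_PW^2}{n'}}+\frac{d\omega}{n'}+\varepsilon\|\psi\|_\infty
\lesssim A\Bigl(\sqrt{d/J}+(\varepsilon+d/n')b\Bigr)\le A\hat\Phi\le\frac rA .
\end{equation}

\textit{Step 3 (Linearization).}
Let $\Psi(t)=\E\psi(\xi+Ar\zeta+t)$. The logarithm of the density of $\xi+Ar\zeta$ is $(Ar)^{-1}$-Lipschitz. Since $\psi'\ge0$, the same is true of $\log\Psi'$. Moreover $\E\Psi'(x^\top\Delta)=\E\psi'(Z)\in[0.99,1.01]$. It follows that $|\Psi'(t)-1|\le0.01+CA^{-1}e^{|t|/r}$, and therefore
\begin{equation}\label{eq:lin}
|\Psi(t)-\Psi(0)-t|\le|t|\bigl(0.01+CA^{-1}e^{|t|/r}\bigr).
\end{equation}
For unit $v$, the variable $\sign(v^\top x)$ is centered and $\sqrt{\pi/2}\,\E[\sign(v^\top x)\,x^\top\Delta]=v^\top\Delta$. So under $P_{\ts}$ the mean of $S(v)$ is within $(0.01+C/A)r$ of $v^\top\Delta$. Under $P$ this mean moves by $O(\varepsilon\|\psi\|_\infty)$.

\textit{Step 4 (Uniform deviation).}
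The class $\{\sign(v^\top\cdot):v\in\mathcal V\}$ is a union of $\binom p{2s}$ classes of VC dimension at most $2s$. By Sauer's lemma its VC dimension is $O(d)$. Then (F3) and \eqref{eq:dev} give
\[
\sup_{v\in\mathcal V}|S(v)-v^\top\Delta|\le(0.01+C/A)r\le r/4 .
\]
Thus $\ts$ solves \eqref{eq:update}. Two solutions differ by a $2s$-sparse vector, so they are within $r/2$ of each other.
\end{proof}

\begin{proposition}[Trials above the rate are accepted]\label{prop:accept}
Suppose that Assumption~\ref{ass:noise} and \eqref{eq:quant} hold. There is $C_1=C_1(\kappa)$ such that the trial is accepted whenever $m'\ge C_1d$, $\eta'\le1/C_1$ and $r\ge C_1\Phi(m',n',\eta')$.
\end{proposition}

\begin{proof}
Put $\Phi'=\Phi(m',n',\eta')$, $\sigma=Ar$ and $N=x^\top\Delta+\sigma\zeta$. The variable $N$ is symmetric and $\E e^{|N|/(2\sigma)}\le4$. For a large constant $M=M(\kappa)$, let $I$ be the maximal integer interval containing $0$ on which $w_k>M\sigma$. It is empty if $w_0\le M\sigma$. We first show that
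\begin{equation}\label{eq:width}
\hat w_k\lesssim w_k\qquad\text{for }k\in I\text{ with }u_k\ge\eta'.
\end{equation}

Let $\bar I$ be the union of the strata whose index is within $10$ of $I$. By Lemma~\ref{lem:reg}(i), we can choose $M$ so that $f/(1-F)\le1/(2\sigma)$ and $f/F\le1/(2\sigma)$ on $\bar I$. Take $t\in\bar I$ with $t\ge a_0$. For every real $z$,
\[
1-F(t-z)\le2e^{|z|/(2\sigma)}(1-F(t)),
\]
where the factor $2$ covers the case in which $t-z$ lies below the median $a_0$. Averaging over $z=N$, and using the symmetry of $N$ for the lower bound, gives
\[
\tfrac12(1-F(t))\le1-G(t)\le8(1-F(t)).
\]
Let $j\ge0$ be within $1$ of $I$, with $u_j\ge\eta'/2$. The last display and \eqref{eq:quant} give $\hat a_j\le a_{j+5}$, and also $\hat a_j\ge a_{j-3}$ if $j\ge3$. The mirrored statements hold for $j\le0$. In particular $a_{-5}\le\hat a_0\le a_5$, which supplies the missing bounds for $|j|<3$. Hence $a_{j-7}\le\hat a_j\le a_{j+7}$, and \eqref{eq:width} follows from Lemma~\ref{lem:reg}(i).

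Now fix an optimal allocation for $\Phi'$. There are three cases.

\textit{Case 1: it is supported in $I$.} The same allocation gives $\hat\Phi\lesssim\Phi'\le r/C_1$.

\textit{Case 2: $I$ is nonempty and the allocation uses some $k\notin I$.} Let $j$ be the endpoint of $I$ on the side of $k$, so that $M\sigma<w_j\le KM\sigma$. Since $w_k\le\Phi'u_k/\eta'$ and $u_k\ge\eta'$,
\[
r\le w_j\le(u_j/u_k)^{1+\kappa}w_k\le(u_j/\eta')^{1+\kappa}\Phi'.
\]
Thus $\eta'/u_j\le C_1^{-1/(1+\kappa)}$. Allocate $m'\wedge n'u_j$ rows to stratum $j$ alone. Since $d/n'\le\eta'$, \eqref{eq:width} gives $\hat\Phi\lesssim r(\sqrt{d/m'}+\sqrt{\eta'/u_j})$.

\textit{Case 3: $I$ is empty.} Then $w_0\lesssim r$. By Lemma~\ref{lem:reg}(i), $Z$ lies within $Cr$ of $a_0$ with probability $0.98$. So $\hat w_0\lesssim r$, and the allocation $m_0=m'$ gives $\hat\Phi\lesssim r(\sqrt{d/m'}+\eta')$.

In every case $\hat\Phi\le r/A^2$ once $C_1$ is large.
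\end{proof}

\subsection{Key Lemmas}

The lower bounds use the following prior of radius $r$. Form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm r/\sqrt s$ with a uniform sign.

A \emph{channel} is a family of densities $g(y\mid t)$ such that $\sqrt g$ is locally Lipschitz in $t$. It generates rows by $x\sim N(0,I_p)$ and $y\sim g(\cdot\mid x^\top\theta)$. Let $\ell_i=\partial_t\log g(y_i\mid t)|_{t=x_i^\top\theta}$. Write $\mathcal J(g)$ for the expected sum of the $m$ largest values among $\ell_1^2,\dots,\ell_n^2$.

\begin{lemma}[Information in adaptively opened rows]\label{lem:info}
Let Assumption~\ref{ass:budget} hold. Draw $\theta$ from the prior and $n$ rows from a channel $g$. Let $E$ be side information that is independent of the rows given $\theta$. If
\[
I(\theta;E)+r^2\mathcal J(g)\le d/100,
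\]
then every $(m,L)$-scheme with access to $E$ has $\Prob(\|\hth-\theta\|_2<r/4)\le1/2$. This remains true if the data contain further independent rows that cannot be opened, with Gaussian covariates and any law of $y$ that depends on $(x,\theta)$ only through $x^\top\theta$.
\end{lemma}

\begin{proof}
Fix the internal randomness of the scheme. Tell it $\theta_j$ whenever it reads column $j$. At the end, make it read the $s$ columns on which $|\hth|$ is largest. It then reads at most $2L$ columns. Each active coordinate missing from these last $s$ columns can be paired with an inactive one among them, and the pair contributes at least $r^2/(2s)$ to the squared error. So error below $r/4$ implies the event $\mathcal A$ that at least $s/2$ active columns have been read.

Let $\Prob$ be the joint law of $\theta$, $E$ and the transcript. Let $D$ be the set of columns read so far. Every choice of the scheme is a function of data already revealed. Hence, given $\theta$ and the history, the unopened rows are independent, and row $i$ has its original law conditioned on $(y_i,x_{i,D})$. The conditional law of a new column $j$ on these rows depends on $\theta$ only through $\theta_{D\cup\{j\}}$. The reason is that the remaining coordinates contribute to $x_i^\top\theta$ a Gaussian variable with variance $r^2-\|\theta_{D\cup\{j\}}\|_2^2$. Likewise, the law of the responses does not depend on $\theta$.

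Define a second law $\Q$. It draws $E$ from its marginal, independently of $\theta$. It generates responses and columns by the same kernels as $\Prob$. When a row is opened, it fills the unseen entries with independent standard Gaussians.

Under $\Q$, the transcript depends on $\theta$ only through the answers $\theta_j$. Continue the column queries until all active coordinates are found, and let $N_b$ count the queries in block $b$ up to its active coordinate. Each query succeeds with conditional probability one over the number of untried coordinates in its block. So the $N_b$ are independent and uniform on $\{1,\dots,\lfloor p/s\rfloor\}$. On $\mathcal A$, at least $s/4$ of them are at most $8L/s$. Since $L\le\sqrt{sp}$ and $p/s$ is large,
\begin{equation}\label{eq:search}
\Q(\mathcal A)\le2^s(16L/p)^{s/4}\le e^{-d/10}.
\end{equation}

By the chain rule, $\KL(\Prob\|\Q)$ is $I(\theta;E)$ plus the expected sum of the divergences at the row openings. When row $i$ is opened, the density of its unseen part $z$ with respect to the standard Gaussian is proportional to
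\[
g\bigl(y_i\mid x_{i,D}^\top\theta_D+z^\top\theta_{D^c}\bigr).
\]
By (F1), this opening contributes at most $\frac12r^2\,\E[\ell_i^2\mid\theta,\text{history}]$. Summing and using the tower property,
\[
\KL(\Prob\|\Q)\le I(\theta;E)+\frac{r^2}2\,\E\sum_{i\text{ opened}}\ell_i^2\le\frac d{100}.
\]
Data processing now gives $\Prob(\mathcal A)\le(\KL(\Prob\|\Q)+\log2)/\log(1/\Q(\mathcal A))\le1/2$. Rows that cannot be opened enter only through kernels common to $\Prob$ and $\Q$.
\end{proof}

We next construct hard channels under Assumptions~\ref{ass:noise}--\ref{ass:budget}. Choose a small constant $c_1$, and then a constant $c_2$ that is small in terms of $c_1$. Set
\[
\eta_0=c_1\eta,\qquad\Phi_0=\Phi(m,n,\eta_0),\qquad r=c_2\Phi_0,\qquad c_3=c_1+c_2^2 .
\]
By Lemma~\ref{lem:reg}(ii), $r\le1$ and $r$ is at least a constant times $\Phi(m,n,\eta)$. \emph{In the rest of this subsection, implicit constants do not depend on $c_1$ or $c_2$.}

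The definition of $\Phi_0$ has two consequences. First, if $u_k\ge\eta_0$, allocating $m\wedge nu_k$ rows to stratum $k$ gives
\[
\Phi_0\le w_k\bigl(\sqrt{d/m}+\sqrt{d/(nu_k)}+\eta_0/u_k\bigr).
\]
Here $d/n\le\eta_0/c_1$ and $d/m\le1/\log(e/\eta)$. So for small $c_2$,
\begin{equation}\label{eq:wide}
w_k\ge3K^2r\sqrt{\log(eu_k/\eta_0)}\qquad\text{whenever }u_k\ge\eta_0 .
\end{equation}

Second, call a stratum with $u_k\ge\eta_0$ \emph{dense} if $u_k/w_k\ge2\eta_0/\Phi_0$, and \emph{thin} otherwise. An allocation on dense strata has bias term at most $\Phi_0/2$. It must therefore satisfy $\sum_km_k/w_k^2\le4d/\Phi_0^2$. Let $H$ equal $1/w_k$ on each dense stratum $B_k$ and $0$ elsewhere. If $Y_1,\dots,Y_n$ have densities at most $Cf$, then
\begin{equation}\label{eq:top}
\E\max_{|U|=m}\sum_{i\in U}H(Y_i)^2\lesssim\frac d{\Phi_0^2},
\qquad\text{and in particular}\qquad m\int H^2f\lesssim\frac d{\Phi_0^2}.
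\end{equation}
Indeed, the expected numbers of selected points in the dense strata form an allocation after division by a constant.

Let $\mathcal T$ be the class of random variables with $\E T^4\le C_2r^4$, where $C_2$ is a large absolute constant.

\begin{lemma}[Hiding the thin strata]\label{lem:hide}
There is a channel $g$ with the following properties. For every $\|\theta\|_2=r$, its row law is within total variation $C\eta_0$ of $P_\theta$. It satisfies $r^2\mathcal J(g)\lesssim c_3d$. For $T\in\mathcal T$ and $Y\sim g(\cdot\mid T)$, it satisfies $m\,I(T;Y)\lesssim c_3d$.
\end{lemma}

\begin{proof}
Put $\rho_k=w_k/K$. A shift of size at most $\rho_k$ keeps a point of $B_k$ inside $B_{k-1}\cup B_k\cup B_{k+1}$. Define
\[
\tilde g(y\mid t)=
\begin{cases}
f\bigl(y-\operatorname{clip}(t,-\rho_k,\rho_k)\bigr),&y\in B_k\text{ with $k$ dense},\\
f(y),&\text{otherwise},
\end{cases}
\]
and let $g(\cdot\mid t)$ be its normalization. By Lemma~\ref{lem:reg}(i), $\tilde g\asymp f$ uniformly in $t$. Hence $g\asymp f$ and $|\partial_t\log g|\lesssim H(y)+\int Hf$. Then \eqref{eq:top} gives $\mathcal J(g)\lesssim d/\Phi_0^2$. Since $g(\cdot\mid0)=f$, we also have
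\[
\KL\bigl(g(\cdot\mid t)\,\|\,f\bigr)\le\int\frac{(g-f)^2}{f}\lesssim t^2\int H^2f\lesssim\frac{t^2d}{m\Phi_0^2}.
\]
Averaging over $t=T$ bounds $I(T;Y)$.

For the total variation, let $T\sim N(0,r^2)$. Normalization at most doubles the $L^1$ distance to a probability density. So it suffices to bound $\E\int|\tilde g(y\mid T)-f(y-T)|\,dy$. Let $\Gamma$ be the set of pairs $(y,t)$ such that $y\in B_k$, $u_k\ge\eta_0$ and $|t|\le\rho_k$ for some $k$. By \eqref{eq:wide},
\[
\sum_{u_k\ge\eta_0}u_k\,\Prob(|T|>\rho_k/K)\le\sum_{u_k\ge\eta_0}\eta_0^2/u_k\lesssim\eta_0 .
\]
Since $\tilde g\lesssim f$, the mass of $\Gamma^c$ under $\tilde g$ is $O(\eta_0)$. The same holds under the clean law, because $\xi\in B_j$, $u_j\ge2\eta_0$ and $|T|\le\rho_j/K$ together imply $(\xi+T,T)\in\Gamma$.

On $\Gamma$ the two densities agree if $y$ lies in a dense stratum. If $y$ lies in a thin stratum, then $f\le h:=C\eta_0/\Phi_0$ between $y$ and $y-t$. For fixed $t$, the thin strata therefore contribute at most
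\[
|t|\int_{\{0<f\le h\}}|f'|\le\kappa h|t|,
\]
by piecewise monotonicity. The expectation of this is $O(\eta_0)$.
\end{proof}

\begin{lemma}[Splitting off the extreme strata]\label{lem:split}
Suppose $\eta=d/n$. There are densities $f_1,f_2$ and a weight $\alpha$ with $f=(1-\alpha)f_1+\alpha f_2$, such that $g(y\mid t)=f_1(y-t)$ is a channel and, for $T\in\mathcal T$ and independent $\xi_j\sim f_j$,
\[
r^2\mathcal J(g)+m\,I(T;T+\xi_1)+n\alpha\,I(T;T+\xi_2)\lesssim c_3d .
\]
\end{lemma}

\begin{proof}
Let $k_*$ be the largest integer with $2^{-k_*}\ge\eta_0$. With $V=\log_2(F/(1-F))$, set $\chi=\operatorname{clip}(k_*+1-|V|,0,1)$. Define $(1-\alpha)f_1=\chi^2f$ and $\alpha f_2=(1-\chi^2)f$. Then $\alpha\asymp\eta_0=c_1d/n$, and $\sqrt{f_1}$ is Lipschitz with compact support. By \eqref{eq:wide}, every stratum on which $f_1$ is not identically zero has width at least $r$.

\textit{First term.} On the strata where $\chi=1$, the score is $O(1/w_k)$. The dense ones contribute $O(d/\Phi_0^2)$ to $\mathcal J(g)$ by \eqref{eq:top}. For the thin ones we sum over all $n$ rows and obtain
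\[
n\sum_{k\text{ thin}}\frac{u_k}{w_k^2}\le\frac{4n\eta_0^2}{\Phi_0^2}\sum_{u_k\ge\eta_0}\frac1{u_k}\lesssim\frac d{\Phi_0^2}.
\]
On the two strata where $\chi$ varies, $|(\chi\sqrt f)'|^2\lesssim f/r^2$. They contribute $O(n\eta_0/r^2)$. Hence $r^2\mathcal J(g)\lesssim c_3d$.

\textit{Second term.} The Fisher information $J_1$ of $f_1$ is at most $\mathcal J(g)/m$. Let $\bar f$ be the density of $\xi_1+r\zeta$. Cauchy--Schwarz gives $\int(\sqrt{f_1(\cdot-t)}-\sqrt{f_1})^2\le J_1t^2/4$. By convexity of the squared Hellinger distance,
\[
\int\Bigl(\sqrt{f_1(\cdot-t)}-\sqrt{\bar f}\Bigr)^2\lesssim J_1(t^2+r^2).
\]
On the interval of length $r$ that starts at a point $z$ and heads towards the median, $f_1\gtrsim f_1(z)$. So $\bar f\gtrsim f_1$, and $f_1(\cdot-t)/\bar f\lesssim e^{|t|/r}$. By (F2),
\[
I(T;T+\xi_1)\le\E\,\KL\bigl(f_1(\cdot-T)\,\|\,\bar f\bigr)\lesssim J_1\,\E\bigl[(1+|T|/r)(T^2+r^2)\bigr]\lesssim J_1r^2 .
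\]

\textit{Third term.} The stratum $k$ of $\xi_2$ is independent of $T$, so conditioning on it can only increase the information. Given $k$, the density of $\xi_2$ is $O(1/w_k)$ and the variance of $T+\xi_2$ is $O(r^2+w_k^2)$. Comparing differential entropies bounds the conditional information by $C+\log(1+r/w_k)$. By Lemma~\ref{lem:reg}(i), this is $O(1+|k|-k_*)$. Since $|k|-k_*$ has a geometric tail, $I(T;T+\xi_2)\lesssim1$. Finally, $n\alpha\lesssim c_1d$.
\end{proof}

\subsection{Main Rate and Minimax Optimality}

\begin{theorem}[Finite-sample rate]\label{thm:upper}
Under Assumptions~\ref{ass:noise}--\ref{ass:budget}, with probability at least $1-e^{-d}$, the output of RSS satisfies
\[
\|\hth-\ts\|_2\le\hat r\le C\,\Phi\bigl(m,n,\varepsilon\vee d/n\bigr).
\]
\end{theorem}

\begin{proof}
There are at most $n\le e^d$ trials. By induction and a union bound, the conclusions of Proposition~\ref{prop:halve} hold in all of them with probability at least $1-Cde^{-2d}\ge1-e^{-d}$. On this event $\|\theta-\ts\|_2\le r$ throughout.

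Write $\Phi=\Phi(m,n,\eta)$. A trial with $m'=\beta m$ has $n'\ge\beta n/2$ and $\eta\le\eta'\le3A\eta/\beta$. If $m'\ge Cd$, then $\eta'\le1/C_1$, and Lemma~\ref{lem:reg}(ii) gives $\Phi(m',n',\eta')\le C\beta^{-C}\Phi$. By Proposition~\ref{prop:accept}, a trial at radius $r$ is therefore accepted once
\[
m'\ge Cd+Cm(\Phi/r)^{c}.
\]
Since $m'$ doubles after each rejection, all trials at radius $r$ together spend at most four times this amount.

For a constant $C_*\ge1$, consider the radii $R2^{-j}\ge C_*\Phi$. There are $O(\Lambda)$ of them, because $\Phi\ge\eta^{2+\kappa}$. Together they spend at most $Cd\Lambda+CmC_*^{-c}$. For large $C_*$ and $C_0$, this is at most $m/2$, and the number of radii is less than $\lfloor L/s\rfloor$. So the algorithm does not stop before $r<C_*\Phi$.
\end{proof}

\begin{remark}
RSS uses neither $F$ nor $\kappa$. The inequality $\|\hth-\ts\|_2\le\hat r$ rests only on Proposition~\ref{prop:halve}, so $\hat r$ is a valid confidence radius for every noise law.
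\end{remark}

\begin{theorem}[Minimax rate of adaptive subsampling]\label{thm:lower}
Under Assumptions~\ref{ass:noise}--\ref{ass:budget},
\[
\M_{\rm ad}\asymp\Phi\bigl(m,n,\varepsilon\vee d/n\bigr).
\]
The lower bound holds even if $F$ is known and $x\sim N(0,I_p)$ under $P$. For $\varepsilon\le d/n$ it holds with $P=P_{\ts}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, use the prior of radius $r=c_2\Phi_0\le R$.

Suppose $\varepsilon>d/n$. Then $\eta_0=c_1\varepsilon$, so for small $c_1$ the channel of Lemma~\ref{lem:hide} defines an admissible law $P$. For small $c_3$, Lemma~\ref{lem:info} applies with no side information.

Suppose $\varepsilon\le d/n$, and take $P=P_\theta$. By Lemma~\ref{lem:split}, each row independently has noise density $f_2$ with probability $\alpha$, and $f_1$ otherwise. Let $E$ list the indices and the complete contents of the rows with noise density $f_2$. Any scheme can be simulated from $E$ and $n$ independent rows with noise density $f_1$, within the same budgets. The rows in $E$ are independent given $\theta$, so
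\[
I(\theta;E)\le n\alpha\,I(T;T+\xi_2),\qquad T\sim N(0,r^2).
\]
For small $c_3$, Lemma~\ref{lem:info} applies again.

In both cases $\M_{\rm ad}\ge r/4\gtrsim\Phi(m,n,\eta)$.
\end{proof}

\subsection{Separation from Non-adaptive Subsampling}

\begin{theorem}[Uniform and design-based schemes]\label{thm:blind}
Under Assumptions~\ref{ass:noise}--\ref{ass:budget},
\[
\M_{\rm unif}\asymp\M_{\rm des}\asymp\Phi\bigl(m,m,\varepsilon\vee d/m\bigr).
\]
For $\varepsilon\le d/m$ the lower bounds hold with $P=P_{\ts}$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass:budget} remains true when $n$ is replaced by $m$. Running RSS inside a uniform subsample gives both upper bounds. For the lower bounds, apply Lemmas~\ref{lem:hide} and~\ref{lem:split} with $m$ in place of $n$.

For a uniform scheme, repeat the proof of Theorem~\ref{thm:lower} on its $m$ rows. The other $n-m$ rows cannot be opened, so the last sentence of Lemma~\ref{lem:info} covers them.

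For a design-based scheme, note that $X$ is standard Gaussian and independent of $\theta$ in both constructions. Condition on $X$ and on the selected rows. Under the prior, $T_i=x_i^\top\theta$ is a sum of $s$ independent symmetric terms, so
\[
\E T_i^4\le12r^4\|x_i\|_2^4/p^2+2r^4\|x_i\|_4^4/(sp).
\]
By Gaussian concentration and $n\le e^d$, with probability $1-2e^{-d}$ every row has $\|x_i\|_2\le\sqrt p+2\sqrt d$ and $\|x_i\|_4\le(3p)^{1/4}+2\sqrt d$. Since $d^2\lesssim sp$, all $T_i$ then lie in $\mathcal T$.

Each selected response thus carries information $O(c_3d/m)$ about $\theta$. For $\varepsilon>d/m$ this is Lemma~\ref{lem:hide}. For $\varepsilon\le d/m$ it follows from Lemma~\ref{lem:split} after revealing the mixture component. The responses are independent given $\theta$, so their total information is at most $d/100$. An estimator independent of $\theta$ has error below $r/4$ with probability at most $e^{-d/10}$, by \eqref{eq:search}. The data processing step of Lemma~\ref{lem:info} now bounds the success probability by $1/2+2e^{-d}<3/4$.
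\end{proof}

\begin{corollary}[When adaptivity helps]\label{cor:sep}
Fix $F$ satisfying Assumption~\ref{ass:noise}, and let the other parameters range over Assumption~\ref{ass:budget}.
\begin{enumerate}\setlength\itemsep{1pt}
\item[(i)] The ratio $\M_{\rm unif}/\M_{\rm ad}$ is bounded if and only if the hazard $f/\min(F,1-F)$ is bounded.
\item[(ii)] For uniform or exponential noise,
\[
\M_{\rm ad}\asymp\varepsilon+d/n,\qquad\M_{\rm unif}\asymp\M_{\rm des}\asymp\varepsilon+d/m .
\]
So if $R=O(1)$ and $n\ge d/\varepsilon$, RSS reaches error $O(\varepsilon)$ with $m=O(d\log(1/\varepsilon))$ rows. Uniform and design-based schemes need $m=\Omega(d/\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Lemma~\ref{lem:reg}(i), the hazard is bounded exactly when $\inf_kw_k>0$. In that case \eqref{eq:phi} shows that both errors are of order $\sqrt{d/m}+\varepsilon$.

Suppose instead that $\inf_kw_k=0$. Take $R=1$, $m=Md$, $n=M^2d$ and $\varepsilon=M^{-2}$, with $M\to\infty$ and $p$ large enough. Let $w_*=\min\{w_k:u_k\ge1/M\}$. Allocating all rows to a stratum attaining $w_*$ gives $\M_{\rm ad}\lesssim w_*/\sqrt M$. On the other hand, $\M_{\rm unif}^{-2}\lesssim M\sum_{u_k\ge1/M}u_k/w_k^2$. Hence
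\[
(\M_{\rm ad}/\M_{\rm unif})^2\lesssim\sum_{u_k\ge1/M}u_k(w_*/w_k)^2 .
\]
The right side tends to $0$ by dominated convergence, since $w_*\to0$.

(ii) Here $w_k\gtrsim u_k$ for all $k$, and $w_k\asymp u_k$ for $k\le0$. The bias term gives $\Phi\gtrsim\eta$. Allocating $d$ rows to the stratum $k\le0$ with $\eta\le u_k<2\eta$ gives $\Phi\lesssim\eta$.
\end{proof}

\begin{remark}
The separation in (ii) also holds in Huber's mixture model, which is the model of~\cite{mittal}. The upper bound covers all mixtures, and the lower bound of order $d/m$ uses clean data. Since uniform schemes have the same access to responses and columns, the whole gain comes from the choice of rows. We do not claim that AIS itself attains it.
\end{remark}

\subsection{Corrupted Responses: Sublinear Time}\label{sec:fast}

With corrupted covariates, there is evidence that efficient sparse regression needs about $s^2$ samples~\cite{brennan}. When the covariates are clean, we can replace \eqref{eq:update} by
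\begin{equation}\label{eq:fast}
\theta'=H_s\Bigl(\theta+\frac1{n'}\sum_iW_ix_i\Bigr),
\end{equation}
where $H_s$ keeps the $s$ coordinates of largest magnitude.

\begin{theorem}[Fast RSS]\label{thm:fast}
Suppose that Assumption~\ref{ass:noise} holds, $n\le e^d$, and $x\sim N(0,I_p)$ under $P$. Let $\tau=\lceil\log n\rceil$. Run RSS with update \eqref{eq:fast} and with $(\tau d,\tau\varepsilon)$ in place of $(d,\varepsilon)$. If Assumption~\ref{ass:budget} holds for these larger values, then with probability at least $1-e^{-d}$,
\[
\|\hth-\ts\|_2\le C\tau^C\,\Phi\bigl(m,n,\varepsilon\vee d/n\bigr).
\]
The algorithm uses $O(mp+ns+n\log n)$ arithmetic operations.
\end{theorem}

\begin{proof}
Only Steps 3 and 4 of Proposition~\ref{prop:halve} change. Fix $v\in\mathcal V$ and put $U=v^\top x$, which is standard normal under both $P$ and $P_{\ts}$. By \eqref{eq:lin}, the clean mean of $WU$ is within $(0.01+C/A)r$ of $v^\top\Delta$. Split each expectation at $|U|=C\sqrt\tau$. This shows that contamination moves the mean by $O(\sqrt\tau(\varepsilon+1/n)\|\psi\|_\infty)$, and that for $j\ge2$,
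\[
\E_P|WU|^j\le j!\,(C\sqrt\tau\,\omega)^{j-2}\cdot C\tau\bigl(\E_PW^2+\omega^2/n\bigr).
\]
Apply Bernstein's inequality on a $1/2$-net of the unit sphere of each support of size $2s$. There are $e^{O(d)}$ net points in total. With probability $1-e^{-3d}$, the deviation over $\mathcal V$ is $O(\sqrt{\tau d\,\E_PW^2/n'}+\tau d\omega/n')$.

By \eqref{eq:dev} with the larger parameters, both this deviation and the shift of the mean are $O(r/A)$. So the argument of $H_s$ is within $r/4$ of $\ts$ on every set of $2s$ coordinates. On $\operatorname{supp}(\theta')\cup\operatorname{supp}(\ts)$, the vector $\theta'$ is at least as close to that argument as $\ts$ is. Hence $\|\theta'-\ts\|_2\le r/2$.

The proof of Theorem~\ref{thm:upper} now applies, and Lemma~\ref{lem:reg}(ii) bounds the effect of the larger parameters by $C\tau^C$. The residuals cost $O(ns)$, the quantiles and allocations cost $O(n\log n)$, and the updates cost $O(mp)$.
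\end{proof}

\section{Worked Examples}

Table~\ref{tab:rates} evaluates the rates for common noise laws. An \emph{edge of order $\gamma$} refers to the $\mathrm{Gamma}(\gamma)$ or $\mathrm{Beta}(\gamma,\gamma)$ law. For these, $w_k\gtrsim u_k^{1/\gamma}$ for all $k$, and $w_k\asymp u_k^{1/\gamma}$ for $k\le0$. The case $\gamma=1$ is exponential or uniform noise.

\begin{table}[h]
\centering
\caption{Minimax errors, up to constants that depend on the shape of the noise.}\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Noise & Uniform or design-based & Adaptive\\
\midrule
Student, Cauchy, Laplace & $\varepsilon+\sqrt{d/m}$ & $\varepsilon+\sqrt{d/m}$\\
Gaussian & $\varepsilon+\sqrt{d/m}$ & $\varepsilon+\sqrt{d/(m\log h)}$, \ $h=e+\min\{n/m,\ d/(m\varepsilon^2)\}$\\
Edge of order $\gamma>2$ & $\varepsilon+\sqrt{d/m}$ & $\varepsilon+\sqrt{d/m}\,\min\{1,\ m/n+\varepsilon\sqrt{m/d}\}^{1/\gamma}$\\
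Edge of order $\gamma\le1$ & $(\varepsilon+d/m)^{1/\gamma}$ & $(\varepsilon+d/n)^{1/\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

By Theorem~\ref{thm:blind}, it suffices to verify the last column. The first row has $\inf_kw_k>0$ and was treated in Corollary~\ref{cor:sep}.

\paragraph{Gaussian noise.}
Here $w_k\asymp(1+|k|)^{-1/2}$. For the upper bound, put all rows in a stratum with $u_k\asymp h^{-1/4}$, taking $k=0$ if $h$ is bounded. For the lower bound, the bias term is always $\gtrsim\varepsilon$. The constraints $m_k\le nu_k$ give $\sum_km_k(1+|k|)\lesssim m\log(en/m)$. Finally, a stratum with $|k|\ge C\log(e+d/(m\varepsilon^2))$ has bias at least $\sqrt{d/m}$, so using one gains nothing.

\paragraph{Edges of order $\gamma>2$.}
For the upper bound, put all rows in a stratum whose $u_k$ is the smallest value at least $\min\{1,\ m/n+\eta\sqrt{m/d}\}$. For the lower bound, every allocation has $\sum_km_ku_k^{-2/\gamma}\lesssim m(n/m)^{2/\gamma}$. Also, if $u$ is the smallest $u_k$ in use, the objective is at least a constant times
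\[
u^{1/\gamma}\bigl(\sqrt{d/m}+\eta/u\bigr)\ge\max\Bigl\{\eta,\ \sqrt{d/m}\,\bigl(\eta\sqrt{m/d}\bigr)^{1/\gamma}\Bigr\}.
\]

\paragraph{Edges of order $\gamma\le1$.}
The bias term is at least a constant times $\eta^{1/\gamma}$. Allocating $d$ rows to the stratum $k\le0$ with $\eta\le u_k<2\eta$ attains this order. The rate does not depend on $m$, so $O(d\Lambda)$ adaptively chosen rows are as accurate, up to a constant, as all $n$ rows.

\section{Conclusion}

The functional \eqref{eq:phi} gives the minimax error of both adaptive and non-adaptive subsampling under contamination. Adaptivity lets a scheme spend its rows on the residual strata with the highest hazard. The pool size limits how many such rows exist, and contamination excludes the strata where the noise density is too low. For Student noise, no sampling rule improves the order $\sqrt{d/m}+\varepsilon$. For noise with a hard edge, logarithmically many rounds of small subsamples recover the full-sample rate.

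\paragraph{Future directions.}
Four questions remain. First, we have assumed an isotropic Gaussian design and independent observations. Correlated designs and dependent data need further work. Second, the term of the lower bound that depends on $\varepsilon$ is proved for total variation neighborhoods, and the exact rate over the smaller class of Huber mixtures may differ. Third, Assumption~\ref{ass:noise} excludes densities with interior poles or jumps, for which it should pay to sample central residuals. Fourth, we have not determined the rate for $d\le m\le C_0d\Lambda$, nor the fewest rounds that attain \eqref{eq:phi}.

\end{document}
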